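# Three Receivers at a Time: A Short Proof of Topology Recovery Under Spatial Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowden and Veitch showed that, for agreeable jump independent loss models, their algorithm SLTD2 recovers a multicast-tree from the exact distribution of losses at its receivers. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on one cancellation of a conditional probability and a comparison of three pairwise statistics. The comparison also gives an explicit formula for the tree, so that identifiability within this class needs no algorithm at all.

## Index Terms

Network tomography, topology inference, spatial dependence, identifiability, multicast-trees, rooted triples.

## I. INTRODUCTION

Multicast topology inference seeks the tree along which probes travel, given only a record of which receivers they reach. When links lose probes independently, two receivers can measure the passage probability of the path they share. This *shared transmission* decreases down the tree, and ranking its values reveals the topology [2], [3].

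Dependence between sibling links destroys the ranking. Bowden and Veitch [1] showed that the topology can still be recovered in their class of *Agreeable Jump Independent* (AJI) models. Their main theorem [1, Theorem 4] states that the algorithm SLTD2, given the exact receiver distribution of any AJI model, returns its tree. In particular the class is *topologically determinate*: two of its models with the same receiver distribution have the same tree.

Our first contribution is a direct proof of topological determinism. Writing $S_{i,j}$ for shared transmission, we show that for distinct receivers $i,j,k$ of an AJI model,

$$k\text{ is not below the branch node of } i \text{ and } j\quad\Longleftrightarrow\quad S_{i,k}=S_{j,k}\ne S_{i,j}.$$

This gives the receivers below every internal node at once, and hence the tree.

Our second contribution is a short proof that SLTD2 itself is correct on all AJI models. The same comparison of three values gives a formula for every agreement set that the algorithm computes. Each of its decisions can be read from that formula.

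Section II discusses earlier work and Section III fixes notation. Section IV proves the two lemmas we need and the formula for the tree. Section V treats SLTD2, and Section VI concludes. No external result is used in any proof.

## II. RELATIONSHIP TO PREVIOUS WORK

### A. The Original Proof

The models, the algorithm and the correctness theorem are due to Bowden and Veitch, and theirs is the only earlier proof we know. They first factorize the passage probability of an arbitrary set of nodes [1, Proposition 4] and specialize to pairs [1, Corollary 1]. They use inclusion–exclusion to handle unobserved nodes [1, Lemma 2]. Two separate case analyses characterize the sets sought by the algorithm [1, Lemmas 4 and 5]. Topological determinism comes last, as a consequence of the algorithm's correctness.

Here a single cancellation (Lemma 1) replaces both the factorization and the inclusion–exclusion. One formula, (5), does the work of the two case analyses, and determinism is proved before the algorithm is introduced.

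Some ingredients are shared. The equality in our Lemma 2(a), and part (b), correspond to [1, Lemma 3 and Proposition 5]. The argument that the algorithm's scan descends to a lowest candidate follows [1, Proposition 6 and Theorem 4]. What makes the direct formula for the tree possible is comparing $S_{i,k}$ and $S_{j,k}$ with the third value $S_{i,j}$, as well as with each other.

### B. Related Work

Recovering a tree from equalities between pairwise labels is an established idea. Böcker and Dress [4] studied *symbolic ultrametrics*, in which the label of two leaves depends only on their branch node. An equivalent theory is due to Gurvich [5], as explained in [6]. Semple and Steel [7, Section 7.6] reconstruct such trees from triples of leaves, and our test on three values is taken from that theory.

Shared transmission need not be a symbolic ultrametric, because three siblings can give three different values. Our observation is that the test remains exact for AJI models. The broader combinatorial setting is modular decomposition [8], [9] (see also [10]), whose complete and prime nodes correspond to the agreeing and disagreeing nodes below.

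## III. NOTATION: TREES AND LOSS MODELS

Let $T$ be a finite tree with nodes $V$, root $0$, and labelled leaves $R$, the *receivers*. The root has one child. The remaining non-leaf nodes are *internal*, and each has at least two children. Trees are identified up to renaming of internal nodes.

Write $f(v)$, $c(v)$ and $d(v)$ for the parent, the children and the proper descendants of $v$. The words *above* and *below* are meant strictly. Two distinct nodes $i,j$ are *incomparable* if neither is below the other. Their *branch node* $b_{i,j}$ is then their lowest common ancestor. Whenever such a pair is under discussion, $i'$ and $j'$ denote the children of $b_{i,j}$ leading to $i$ and $j$. Possibly $i'=i$ or $j'=j$.

A *model* is a tree together with a joint distribution of variables $Z_v\in\{0,1\}$, $v\neq0$, indicating whether the link into $v$ would pass a probe. Arrival at $v$ is indicated by

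$$X_0=1,\qquad X_v=X_{f(v)}Z_v .$$

We assume that with positive probability all links pass the probe. As in [1], the distribution of $(X_r)_{r\in R}$ is known exactly. The *shared transmission* of two nodes is

$$S_{i,j}=\frac{\Pr(X_i=1)\Pr(X_j=1)}{\Pr(X_i=X_j=1)},$$

and it is observable when both are receivers.

For distinct children $v,w$ of $p$, put $\rho_v=\Pr(Z_v=1\mid X_p=1)$ and $\rho_{v,w}=\Pr(Z_v=Z_w=1\mid X_p=1)$. The first definition also applies to the child of the root. Thus

$$\Pr(X_v=1)=\rho_v\Pr(X_p=1),\qquad \Pr(X_v=X_w=1)=\rho_{v,w}\Pr(X_p=1).\tag{1}$$

## IV. AGREEABLE JUMP INDEPENDENT MODELS

### A. Definitions

The definitions in this subsection are those of [1].

**Definition 1** (Jump Independence). A model is *Jump Independent* (JI) if, for each $p\notin R$, the vectors $(Z_v)_{v\in c(p)}$ and $(X_u)_{u\notin\{p\}\cup d(p)}$ are independent given $X_p=1$.

An *augmented subpath* consists of a node $g$ with distinct children $g_1,g_2$, and a node $h$, at or below $g_1$, with distinct children $h_1,h_2$. It is *invisible* if

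$$\frac{\rho_{g_1}\rho_{g_2}}{\rho_{g_1,g_2}}=\Big(\prod_{v\in g\to h}\rho_v\Big)\frac{\rho_{h_1}\rho_{h_2}}{\rho_{h_1,h_2}},$$

where the path $g\to h$ includes $h$ but not $g$. Multiplying by $\Pr(X_g=1)$ and using (1), we see that invisibility just means

$$S_{g_1,g_2}=S_{h_1,h_2}.\tag{2}$$

**Definition 2** (AJI models). A JI model is *agreeable* if

- i) at each internal node, the values $S_{v,w}$ over unordered pairs of distinct children are either all equal or pairwise distinct;
- ii) no augmented subpath is invisible.

We say that an internal node *agrees* if the values in (i) are all equal, and *disagrees* otherwise. A disagreeing node therefore has at least three children.

### B. Shared Transmission Properties

Jump independence is needed only for the following lemma.

**Lemma 1** (Climbing). *In a JI model, if $v\in c(p)$ and $u\notin\{p\}\cup d(p)$, then $S_{v,u}=S_{p,u}$. Consequently, for incomparable $i,j$,*

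$$S_{i,j}=S_{i',j'}.\tag{3}$$

*Proof.* Jump independence gives $\Pr(X_v=X_u=1)=\rho_v\Pr(X_p=X_u=1)$. By (1) the same factor $\rho_v$ appears in $\Pr(X_v=1)$, so it cancels from $S_{v,u}$. For (3), move $i$ up to $i'$ one link at a time, and then move $j$ up to $j'$. $\square$

**Lemma 2** (Three Nodes). *In an AJI model, let $i,j,k$ be pairwise incomparable, and let $b=b_{i,j}$.*

- *a) If $k$ is not below $b$, then $S_{i,k}=S_{j,k}\ne S_{i,j}$.*
- *b) If $k$ is at or below $i'$ or $j'$, then $S_{i,k}\ne S_{j,k}$.*
- *c) If $k$ is at or below a third child of $b$, then $S_{i,j},S_{i,k},S_{j,k}$ are all equal when $b$ agrees, and pairwise distinct when $b$ disagrees.*

*Proof.* (a) The nodes $b$ and $k$ are incomparable. Let $g_1,g_2$ be the children of their branch node leading to $b$ and $k$. By (3), $S_{i,k}=S_{j,k}=S_{g_1,g_2}$ and $S_{i,j}=S_{i',j'}$. These two values differ, since (ii) forbids (2).

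(b) Say $k$ is at or below $i'$. Then $j$ is not below $b_{i,k}$, so (a) applies with $j$ and $k$ exchanged.

(c) By (3), the three values are those of three children of $b$. Apply (i). $\square$

### C. A Formula for the Tree

Let $R(v)$ be the set of receivers at or below $v$.

**Theorem 1** (Topological Determinism). *In an AJI model, for all distinct receivers $i,j$,*

$$R(b_{i,j})=R\setminus\big\{k\in R\setminus\{i,j\}:\ S_{i,k}=S_{j,k}\ne S_{i,j}\big\}.\tag{4}$$

*Hence AJI models with the same receiver distribution have the same tree.*

*Proof.* The cases of Lemma 2 are exhaustive, and the pattern in (4) occurs exactly in case (a). Since each internal node has at least two children, it is the branch node of some two receivers. For the same reason, distinct non-root nodes have distinct sets $R(v)$, and $u$ is below $v$ exactly when $R(u)\subsetneq R(v)$. Thus $T$ is obtained by ordering the sets (4) and the singletons by inclusion, and placing the root on top. $\square$

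## V. THE SLTD2 ALGORITHM

### A. Agreement Sets and SLTD2

The algorithm keeps a set $B$ of nodes awaiting a parent, and a symmetric table $\tilde S$ on pairs from $B$. For distinct $i,j\in B$, the *agreement set* and its complement are

$$A_{i,j}=\{k\in B\setminus\{i,j\}:\tilde S_{i,k}=\tilde S_{j,k}\},\qquad \Delta_{i,j}=B\setminus A_{i,j}.$$

**Definition 3** (Agreeing sets [1]). A set $D\subseteq B$ is

- *externally-agreeing* if $|D|\ge3$ and $\Delta_{i,j}=D$ for all distinct $i,j\in D$;
- *all-agreeing* if $|D|\ge2$ and $\Delta_{i,j}=\{i,j\}$ for all distinct $i,j\in D$.

---

**ALGORITHM 1: SLTD2** (Bowden and Veitch)

Start with $B=R$ and $\tilde S=S$ on pairs of receivers. While $|B|>1$:

1. If an externally-agreeing set exists, let $E$ be one.
2. Otherwise, list the maximal all-agreeing sets $D_1,\dots,D_q$, and stop with failure if there are none. Set $E\leftarrow D_1$. For $t=2,\dots,q$, choose $j\in E$ and $k\in D_t$, and set $E\leftarrow D_t$ if $A_{j,k}\cap E\ne\emptyset$.
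3. Create a node $v$ with children $E$. Choose $e\in E$ and set $\tilde S_{v,k}\leftarrow\tilde S_{e,k}$ for $k\in B\setminus E$. Set $B\leftarrow(B\setminus E)\cup\{v\}$.

Attach the root above the remaining member of $B$, and return the tree.

---

The pseudocode in [1] omits the word "maximal" and writes $R$ for the current set $B$ when computing agreement sets. We have stated both points as they are used in the proofs of [1, Proposition 6 and Theorem 4].

### B. Correctness

**Theorem 2** (Correctness of SLTD2). *Given the exact receiver distribution of an AJI model with tree $T$, SLTD2 returns $T$, however its choices are made.*

*Proof.* We maintain the following invariant: $B$ is a set of non-root nodes of $T$ meeting each root-to-receiver path exactly once, the links built so far are those of $T$ below $B$, and $\tilde S=S$ on $B$. This holds initially.

Suppose that it holds and $|B|>1$. Work in the tree obtained from $T$ by deleting everything below $B$, and let $B(v)$ be its set of leaves at or below $v$. Lemma 2 says that

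$$\Delta_{i,j}=\begin{cases}B(i')\cup B(j')&\text{if } b_{i,j}\text{ agrees},\\[2pt] B(b_{i,j})&\text{if } b_{i,j}\text{ disagrees}.\end{cases}\tag{5}$$

Call an internal node $p$ *available* if $c(p)\subseteq B$. Every internal node has an available node at or below it, namely a deepest internal one. We show that the algorithm selects $E=c(p)$ for an available $p$.

*Step 1.* Let $E$ be externally-agreeing, and take distinct $i,j\in E$. If $i'\ne i$, choose $k\in B(i')\setminus\{i\}$. By (5), $k\in\Delta_{i,j}=E$, and then $E=\Delta_{i,k}\subseteq B(i')$, contradicting $j\in E$. So $i'=i$, and likewise $j'=j$. All members of $E$ thus have one parent $p$. As $|E|\ge3$, the second line of (5) must apply. Hence $B(p)=E\subseteq c(p)$, which forces $E=c(p)$.

*Step 2.* By (5), $\Delta_{i,j}=\{i,j\}$ exactly when $i$ and $j$ are children of the same agreeing node. The listed sets are therefore $D_t=c(p_t)\cap B$, where $p_t$ runs over the agreeing nodes with at least two children in $B$. Every available node is among the $p_t$: if it disagreed, its children would be externally-agreeing by (5), and Step 2 would not be reached. In particular the list is not empty.

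Consider the test on $j\in E=c(p)\cap B$ and $k\in D_t$.

- If $p_t$ is below $p$, then $b_{j,k}=p$, and $\Delta_{j,k}=\{j\}\cup B(k')$ meets $E$ only in $j$. As $|E|\geq 2$, the test succeeds.
- Otherwise $b_{j,k}$ is above $p$, so $E\subseteq B(j')\subseteq\Delta_{j,k}$ and the test fails.

So the scan moves from $p$ to $p_t$ exactly when $p_t$ is below $p$. No $p_t$ is below the final $p$, since it would have been adopted in its turn and the scan never moves up. But some available node is at or below this $p$, and it is among the $p_t$. It must be $p$ itself, so $E=c(p)$.

*Step 3.* Identify the new node with $p$. Lemma 1 gives $S_{e,k}=S_{p,k}$ for $k\in B\setminus E$, so the invariant is preserved.

Each iteration reduces $|B|$. When $|B|=1$, its member is the child of the root, and the output is $T$. $\square$

### C. Equivalent Models

A model is *AJI equivalent* if it has the same tree and receiver distribution as some AJI model. (The display in [1, Definition 7] prints JI where the surrounding text specifies AJI.)

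**Corollary 1.** *Given the exact receiver distribution of an AJI equivalent model, both (4) and SLTD2 recover its tree. This class is therefore topologically determinate.*

*Proof.* Both procedures use only the receiver distribution. Apply Theorems 1 and 2 to the corresponding AJI model. $\square$

Models with independent links and passage probabilities in $(0,1)$ are AJI, because any two children of $p$ have shared transmission $\Pr(X_p=1)$, which strictly decreases down the tree. The corollary thus includes the classical and classically equivalent models of [1].

## VI. CONCLUSION

Each hypothesis of the Bowden–Veitch theorem has one role. Jump independence moves a shared transmission up to a pair of siblings. The absence of invisible subpaths ensures that, when one of three receivers branches off first, the three shared transmissions take exactly two values. Condition (i) ensures that, when all three separate at the same node, they take one value or three. The tree, through (4), and the correctness of SLTD2, through (5), both follow from this distinction.

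As in [1], these results concern exact distributions. We have not addressed testing the equalities from finitely many probes.
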